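# Transition states of conditioned free-energy landscapes using a Grothendieck inequality for paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the mountain pass between any two conformations of an inhomogeneous Curie–Weiss Hamiltonian can be approximated in polynomial time within the same factor, $2/\pi-\varepsilon$, as its ground state, and that $2/\pi$ is optimal unless $\mathsf{NP}=\mathsf{RP}$. Up to an arbitrarily small additive error, the guarantee holds at every temperature, and under a constraint on the unbalance that is relaxed by the optimal factor $\sqrt{2/\pi}$. Applied to the whole landscape, the method shows that after the same relaxation the number of funnels is bounded independently of the dimension.

## 1 Introduction

A constraint satisfaction problem raises two questions: how good a solution can be, and how one can move from one good solution to another. For positive semidefinite quadratic objectives, the first question is the computation of a $2\to1$ norm, and it is settled. Gaussian rounding of a semidefinite program (SDP) achieves the ratio $2/\pi$ [2, 3], and any better ratio is NP-hard [4]. The second question looks harder. Its answer is a path, which may have to visit many solutions, each of them hard to find.

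For example, the rate at which a protein changes conformation is governed by the transition state, the worst point on the best path [5, 6]. Worah, Khot and Varadhan [1] name such states as a motivation for their study of conditioned Curie–Weiss Hamiltonians. They relate the free energy to an unbalanced $2\to1$ norm and give an SDP with an instance-dependent guarantee, but it returns individual conformations. The nudged elastic band and string methods [7, 8] return paths, but optimize them only locally. On the theoretical side, the question is known as maxmin reconfiguration. For cuts, Hirahara and Ohsaka [9] obtain the ratio $1/4-\varepsilon$ and prove that some constant ratio is PSPACE-hard. For 2-CSPs with satisfying endpoints over large alphabets, the threshold is $1/2$ [10, 11]. These algorithms are combinatorial, and we know of no earlier SDP guarantee for the problem.

The obstacle is that a convex relaxation has no barriers. It joins $x$ to $-x$ through their mixture at no cost. Rounding is reliable only for SDP solutions whose covariance has no large eigenvalue, and those solutions do not form a convex set.

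We prove that, once rounding is taken into account, these solutions fall into boundedly many classes joined by explicit paths. The main tool is an inequality showing that the factor $2/\pi$ lost in rounding also pays for the paths. An adaptive search then finds enough SDP solutions to get from one endpoint to the other.

In summary, we obtain (1) an optimal approximation algorithm for transition states (Theorems 1–3), and (2) a dimension-free bound on the number of funnels, together with a guarantee for single-spin moves (Theorem 4 and Corollary 5). Section 2 gives the framework, Section 3 the applications, and Section 4 a discussion. All proofs are in the supplement.

## 2 Theoretical Framework

### 2.1 Curie–Weiss Hamiltonians and free energy

Let $A\in\mathbb R^{n\times m}$ be any matrix, with rows $a_1,\dots,a_n$. A *conformation* is a point $x\in[-1,1]^n$, and its magnetization is $\bar x=\frac1n\sum_i x_i$. At temperature $T\ge0$, put
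$$z(x)=\frac1n\sum_i x_ia_i,\qquad \mathcal E(x)=\tfrac12|z(x)|^2,\qquad F(x)=\mathcal E(x)+T\,S(x).$$
Here $S(x)\in[0,\log 2]$ is the average entropy of $\pm1$ variables with means $x_i$. Every positive semidefinite quadratic form arises as some $\mathcal E$.

To see the physical meaning, take $L$ spins with pattern $a_i$ for each $i$, and let $x_i$ be their mean. With Hamiltonian $-Ln\,\mathcal E(x)$ and $T>0$, Stirling's formula gives $x$ the Gibbs weight $\exp(Ln(F(x)+o(1))/T)$ as $L\to\infty$. So $F$ is the negative free-energy density, and stable conformations are its local maxima.

We condition on a closed interval $I\subseteq[-1,1]$ and write $X_I=\{x\in[-1,1]^n:\bar x\in I\}$. The choice $I=[\delta,1]$ selects unbalanced conformations, and $I=[-1,1]$ imposes no condition.

### 2.2 Variational Characterization

Let $\phi(u)=T\log(2\cosh(u/T))$, with $\phi(u)=|u|$ at $T=0$. Let $\ell_I(h)=\min_{\delta\in I}\delta h$. Convex duality gives the classical formula
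$$\max_{X_I}F=\max_{z\in\mathbb R^m}\ \inf_{h\in\mathbb R}\Big[\frac1n\sum_i\phi(\langle a_i,z\rangle+h)-\ell_I(h)-\tfrac12|z|^2\Big].$$
At $T=0$ and without conditioning, this is the $\ell_1$-maximization of [1], up to normalization. In particular $\max\mathcal E=\frac12(\|A\|_{2\to1}/n)^2$.

Put $\kappa=\sqrt{2/\pi}$. Our algorithm looks for paths in the rescaled landscape
$$\Psi(z,h)=\frac1n\sum_i\phi\Big(\frac{\langle a_i,z\rangle+h}{\kappa}\Big)-\ell_I(h)-\tfrac12|z|^2 .$$

### 2.3 The Transition-State Problem

For $x^0,x^1\in X_I$, define
$$\mathsf{Pass}=\sup_{x(\cdot)}\ \min_{0\le r\le1}F(x(r)),$$
where $x(\cdot)$ ranges over continuous paths in $X_I$ from $x^0$ to $x^1$. The problem is to find a path that approaches this value. The guarantees use
$$F^+=\tfrac\pi2\,\mathcal E+TS,\qquad I^+=\operatorname{conv}(I\cup\kappa I),\qquad \Lambda=T+\max\mathcal E .$$
Note that $I^+=I$ whenever $0\in I$.

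### 2.4 SDP Algorithm and Approximation Guarantees

Using the SDP estimate of $\max\mathcal E$ from [3], rescale $A$ and $T$ so that
$$\max\mathcal E\le\tfrac12,\qquad T\le1,\qquad \Lambda\ge\tfrac18 . \tag{1}$$
Let $H=[-60,60]$. A *state* is a pair $p=(f,W)$ consisting of a mean $f\in\mathbb R^m$ and a covariance $W\succeq0$, with $|f|^2+\operatorname{tr}W\le1$. It is *$\eta$-flat* if $\|W\|_{\rm op}\le\eta$. It is *$t$-good* if, for all $h\in H$,
$$V(p,h):=\frac1n\sum_i\phi\Big(\sqrt{(\langle a_i,f\rangle+h)^2+a_i^{\top}Wa_i}\Big)-\ell_I(h)-\tfrac12\big(|f|^2+\operatorname{tr}W\big)\ \ge\ t .$$
The function $r\mapsto\phi(\sqrt r)$ is concave, as in the Jaakkola–Jordan bound [12]. So the good states form a convex set in the coordinates $(f,\,ff^\top+W)$. Convexity for states always refers to these coordinates.

The algorithm has parameters $N$ and $\eta$, which depend only on the accuracy $\varepsilon$. It is run for each multiple $t$ of $\varepsilon$ in $[-\varepsilon,2]$, and the best result is kept.

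**Algorithm 1** (EXPLORE$(d_1,\dots,d_k)$, first called with $k=0$ and $\mathcal P=\emptyset$).

1. For each $u\in(\varepsilon^2\mathbb Z\cap[-3,3])^k$, use Lemma 7 to look for an $\eta$-flat, $t$-good state with $|\langle f,d_j\rangle-u_j|\le\varepsilon^2$ for all $j\le k$.
2. Let $\mathcal Q$ consist of the states found, together with $(z(x^0),0)$ and $(z(x^1),0)$. Add $\mathcal Q$ to $\mathcal P$.
3. If $k+1<N$, call EXPLORE$(d_1,\dots,d_k,f-f')$ for all $(f,W),(f',W')\in\mathcal Q$.

**Algorithm 2** (ROUND).

1. Sample independent $\zeta_p\sim\mathcal N(0,W_p)$ for $p=(f_p,W_p)\in\mathcal P$.
2. In the span of all $f_p$ and $\zeta_p$, take an $\varepsilon$-net of the ball of radius $5$ that contains $z(x^0)$ and $z(x^1)$. Join points at distance at most $3\varepsilon$.
3. Find a path from $z(x^0)$ to $z(x^1)$ in this graph that maximizes the minimum of $\min_{h\in H}\Psi(z,h)$. Convert it to a path of conformations by Lemma 6.

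**Theorem 1 (Main guarantee).** For every $\varepsilon>0$ there is a randomized algorithm that, given $A,T,I$ and $x^0,x^1\in X_I$, outputs a polygonal path $y(\cdot)$ in $X_{I^+}$ from $x^0$ to $x^1$. With probability at least $0.9$,
$$F^+(y(r))\ \ge\ \mathsf{Pass}-\varepsilon\Lambda\qquad\text{for all }r .$$
In particular $F(y(r))\ge\frac2\pi\mathsf{Pass}-\varepsilon\Lambda$. The path has at most $C(\varepsilon)$ segments, and the running time is $C(\varepsilon)$ times a fixed polynomial in the input length.

**Theorem 2 (No additive error at zero temperature).** Let $T=0$ and $I=[-1,1]$. For every fixed $\varepsilon>0$, a path from $x^0$ to $x^1$ on which $\mathcal E\ge(\frac2\pi-\varepsilon)\,\mathsf{Pass}$ can be found in randomized polynomial time.

**Theorem 3 (Optimality).** In the setting of Theorem 2, it is NP-hard to approximate $\mathsf{Pass}$ within $\frac2\pi+\varepsilon$. Unless $\mathsf{NP}=\mathsf{RP}$, Theorem 1 fails at every fixed $T\ge 0$ if the constant $\pi/2$ in $F^+$ is decreased. It also fails if the constant $\kappa$ in $I^+$ is increased.

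## 3 Application: Funnels and Folding Pathways

### 3.1 The Number of Funnels

The disconnectivity graph of a landscape [5] records the components of $\{F\ge t\}$ as $t$ varies. There can be $2^n$ of them. After the relaxation of Theorem 1, boundedly many remain.

**Theorem 4 (Few funnels).** For all $A,T,I,t$ and $0<\varepsilon<1$, the set $\{x\in X_I:F(x)\ge t\}$ meets at most $\exp(O(\varepsilon^{-10}))$ path components of $\{y\in X_{I^+}:F^+(y)\ge t-\varepsilon\Lambda\}$. The implied constant is absolute.

### 3.2 Pathways of Single-Spin Moves

For $x^0,x^1\in\{\pm1\}^n$, let $\mathsf{OPT}$ be the maximum, over sequences of single flips from $x^0$ to $x^1$, of the minimum of $\mathcal E$ along the sequence. Let $e_i$ be the standard basis vectors.

**Corollary 5.** For every fixed $\varepsilon\in(0,\frac2\pi)$, one can find in randomized polynomial time a sequence of single flips from $x^0$ to $x^1$ on which
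$$\mathcal E\ge\big(\tfrac2\pi-\varepsilon\big)\big(\mathsf{OPT}-\max_i\mathcal E(e_i)\big).$$

The cut function of a graph of maximum degree $\Delta$ has $\mathcal E(e_i)\le\Delta/4$. This gives the ratio $2/\pi-\varepsilon$ for Maxmin Cut Reconfiguration whenever $\Delta=o(\mathsf{OPT})$. The smaller ratios in [9, 10] need no assumption on the degrees.

## 4 Discussion

**Physical interpretation.** Up to scaling, $F^+$ is the landscape of the same system at temperature $2T/\pi$. Only the energy is relaxed, and the entropy keeps its full weight. The path is found in a space of bounded dimension, whose axes serve as reaction coordinates.

**Sources of the techniques.** Gaussian rounding for this objective is due to Rietz and Nesterov [2, 3], and biased thresholds appear in [13]. Lemma 7 plays the role of global correlation rounding [13, 14]. Lemma 9 uses an increment argument of the kind used for regularity lemmas. Theorem 3 is a short adaptation of the reduction in [4], which builds on [15]. The new ingredients are Lemma 8, its use to link SDP solutions, and Algorithm 1.

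**Limitations.** Our bound on $C(\varepsilon)$ is a fourfold exponential in $\mathrm{poly}(1/\varepsilon)$, so the algorithm is not practical. The guarantee concerns the level of the pass, and is not a relative approximation of the difference $F(x^0)-\mathsf{Pass}$. The results are about the spin model, and we make no empirical claim about proteins.

**Future directions.** We do not know the best factor for Theorem 4, which is not a computational statement. It would also be interesting to treat saddles of higher index.

## A Supplementary Information

### A.1 Notation

Throughout, $g$ is a standard Gaussian, $\varepsilon$ is small, and implied constants are absolute. The lemmas assume (1), so $\frac1n\|Az\|_1\le|z|$ and $|z(x)|\le1$. It suffices to prove each theorem with error $O(\varepsilon)$. We describe convex programs as solved exactly. The ellipsoid method on slightly relaxed constraints changes only the error terms.

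The expected value of a rounded state is
$$G(f,W,h)=\mathbb E\,\Psi(f+\zeta,h),\qquad\zeta\sim\mathcal N(0,W).$$
For $M\succeq0$, define $\sigma(M)\in\mathbb R^{n+1}$ by $\sigma_0=\sqrt{\operatorname{tr}M}$ and $\sigma_i=\sqrt{a_i^\top Ma_i}$. On $\mathbb R^{n+1}$ we use the norm $\|\sigma\|=|\sigma_0|+\frac1n\sum_{i\ge1}|\sigma_i|$.

For $\zeta\sim\mathcal N(0,M)$ we have $\frac\kappa n\sum_{i\ge1}\sigma_i=\frac1n\mathbb E\|A\zeta\|_1\le\sqrt{\operatorname{tr}M}$. Hence $\|\sigma(M)\|\le3\sqrt{\operatorname{tr}M}$. We use three further facts.

First, $\phi$ is 1-Lipschitz. So, for bounded means and traces,
$$|G(f,W,h)-G(f',W',h')|=O\big(|f-f'|+|h-h'|+\|\sigma(W)-\sigma(W')\|\big). \tag{2}$$

Second, for nonnegative coefficients, the triangle inequality in each coordinate gives
$$\Big\|\sigma\Big(\sum_j\alpha_jM_j\Big)-\sigma\Big(\sum_j\alpha_j'M_j'\Big)\Big\|\le\sum_j\Big\|\sqrt{\alpha_j}\,\sigma(M_j)-\sqrt{\alpha_j'}\,\sigma(M_j')\Big\|. \tag{3}$$

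Third, let $|f|\le3$ and $\zeta\sim\mathcal N(0,M)$ with $\operatorname{tr}M\le1$. Since $|\nabla_fG|\le\kappa^{-1}+|f|$, the Gaussian Poincaré inequality gives
$$\mathbb E\,G(f+\zeta,W,h)=G(f,W+M,h),\qquad \operatorname{Var}G(f+\zeta,W,h)=O(\|M\|_{\rm op}). \tag{4}$$

### A.2 Lemma Statements for Algorithms 1 and 2

**Lemma 6 (Recovering conformations).** Let $x^0,x^1\in X_I$ have $F\ge t$. Let $z_0=z(x^0),z_1,\dots,z_L=z(x^1)$ satisfy $|z_j|\le5$, $|z_{j+1}-z_j|\le3\varepsilon$, and $\Psi(z_j,h)\ge t$ for all $h\in H$. Then one can compute a path of $L+2$ segments in $X_{I^+}$ from $x^0$ to $x^1$ on which $F^+\ge t-O(\varepsilon)$.

**Lemma 7 (Finding flat states).** Let $\mathcal C$ be a compact convex set of states. There is a procedure that solves $\exp(\mathrm{poly}(1/\eta))$ convex programs over $\mathcal C$ and returns either an $\eta$-flat state in $\mathcal C$ or nothing. It returns a state whenever $\mathcal C$ contains one of the form $(z,0)$.

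**Lemma 8 (Core inequality).** Let $(\xi,\tau)$ be a finitely supported random pair, independent of $g$, with $\tau\ge0$. For $s\in[0,1]$, put $\theta=s^2(1+s)/2$ and
$$a=s\xi+(1-s)\mathbb E\xi,\qquad b=\sqrt{\theta\tau^2+(1-\theta)\mathbb E\tau^2+(1-s^2)\operatorname{Var}\xi}.$$
Then
$$\mathbb E\,\phi\Big(\frac{a+bg}{\kappa}\Big)\ \ge\ \mathbb E\,\phi\Big(\sqrt{\xi^2+\tau^2}\Big).$$

For constant $(\xi,\tau)$, this gives the rounding inequality $G\ge V$.

Now let $\mathcal P$ be a finite set of $t$-good states. Let $\Omega$ be the set of pairs $(f,w)$, where $f$ lies in the span of the means of $\mathcal P$, $|f|\le3$, and $w$ is a probability vector on $\mathcal P$. Identify $p$ with $(f_p,e_p)\in\Omega$. Write $p\sim p'$ if they are joined by a continuous path in $\Omega$ on which
$$G\Big(f,\sum_qw_qW_q,h\Big)\ge t-C_0\varepsilon\qquad\text{for all }h\in H .$$
This is an equivalence relation.

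**Lemma 9 (Linking).** There are an absolute constant $C_0$ and an integer $N=\exp(O(\varepsilon^{-10}))$ with the following property. Let $p_k=(f_k,W_k)$ and $p_k'=(f_k',W_k')$, for $k\in[N]$, be members of $\mathcal P$, with repetitions allowed. Suppose that the vectors $d_k=f_k-f_k'$ satisfy $|\langle d_j,d_k\rangle|\le5\varepsilon^2$ for $j\ne k$. Then there are indices $k\ne l$ with $p_l\sim p_k\sim p_k'$.

**Proof structure.** Theorem 1 follows from Lemmas 6, 7 and 9, and it implies Theorem 2 and Corollary 5. Theorem 4 follows from Lemmas 6 and 9. Lemma 9 rests on Lemma 8. Theorem 3 is independent of the others.

### A.3 Supplementary Detailed Proofs

#### Proof of Theorem 1 (main guarantee)

Take $N$ from Lemma 9. The recursion has depth at most $N$ and branching $\varepsilon^{-O(N)}$. Hence $|\mathcal P|\le K:=\varepsilon^{-O(N^2)}$, whatever $\eta$ is.

Consider the run with $\mathsf{Pass}-\varepsilon\le t<\mathsf{Pass}$, and fix a path $x(r)$ in $X_I$ from $x^0$ to $x^1$ on which $F\ge t$. The entropy satisfies
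$$\frac1n\sum_i\phi(u_i)=\max_{y\in[-1,1]^n}\Big[\frac1n\sum_iy_iu_i+TS(y)\Big]. \tag{5}$$
For $x\in X_I$, choosing $y=x$ gives $V((z(x),0),h)\ge F(x)+h\bar x-\ell_I(h)\ge F(x)$. So every state $(z(x(r)),0)$ is good, and so is every member of $\mathcal P$.

**Step 1: the endpoint states are equivalent.** Define $\sim$ using the final set $\mathcal P$, and suppose that they are not. We descend through the recursion, choosing one inequivalent pair at each call.

At the call EXPLORE$(d_1,\dots,d_{k-1})$, subdivide the path $z(x(r))$ into steps of length at most $\varepsilon^2/2$. Each interior subdivision point $z$ satisfies the constraints of line 1 for some $u$, because $|d_j|\le2$. By Lemma 7, $\mathcal Q$ then contains a state with $|\langle f-z,d_j\rangle|\le2\varepsilon^2$ for all $j<k$.

These states form a sequence in $\mathcal Q$ from one endpoint state to the other. Some consecutive pair $p_k,p_k'$ in it is inequivalent. Its difference $d_k$ satisfies $|\langle d_j,d_k\rangle|\le5\varepsilon^2$ for $j<k$. If $k<N$, continue with the call EXPLORE$(d_1,\dots,d_k)$. The $N$ pairs obtained contradict Lemma 9.

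**Step 2: rounding.** For $(f,w)\in\Omega$, put $Z(f,w)=f+\sum_p\sqrt{w_p}\,\zeta_p$.

The Gram matrix of the $\zeta_p$ has mean $\operatorname{diag}(\operatorname{tr}W_p)$, and its entries have variance at most $2\eta$. With probability $1-O(K^4\eta)$, all entries are within $1/K$ of their means, so its operator norm is at most $2$. In that case $|Z|\le5$ on $\Omega$. Moreover, by (2) and (3), the function
$$\Psi(Z(f,w),h)-G\Big(f,\sum_pw_pW_p,h\Big) \tag{6}$$
is then $O(\sqrt K)$-Lipschitz in $(f,\sqrt w,h)$.

At each fixed point, (6) has mean zero and variance $O(\eta)$, by (4). Apply Chebyshev's inequality on an $(\varepsilon/\sqrt K)$-net of $\Omega\times H$, which has $(K/\varepsilon)^{O(K)}$ points. Take $\eta=(\varepsilon/K)^{CK}$ with $C$ large. Then, with probability at least $0.9$, (6) is $O(\varepsilon)$ everywhere and $|Z|\le5$.

The map $Z$ now turns the path from Step 1 into a path from $z(x^0)$ to $z(x^1)$ on which $\Psi\ge t-O(\varepsilon)$ for all $h\in H$. By (2), the graph in Algorithm 2 contains a path with the same property. Lemma 6 finishes the proof. The number of convex programs and the size of the graph depend only on $\varepsilon$. ∎

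#### Proof of Theorem 2 (no additive error)

We work in the symmetric convex set $\mathcal Z=z([-1,1]^n)$, keeping a preimage of each point that we compute. Put $P=\sqrt{2\,\mathsf{Pass}}$ and $D=\max_{\mathcal Z}|z|$, and assume $P>0$. The algorithm tries all the constructions below and keeps the best.

If $P\ge\varepsilon D/20$, Theorem 1 with accuracy $\varepsilon^3$ suffices. So assume $P<\varepsilon D$. We use the following fact: if $\langle u,w\rangle\ge0$, every point of the segment $[u,w]$ has squared norm at least $(|u|^{-2}+|w|^{-2})^{-1}$.

By [3], find $w\in\mathcal Z$ with $|w|\ge D/2$. Join each endpoint by a segment to whichever of $\pm w$ has a nonnegative inner product with it. On these segments the squared norm is at least $P^2/(1+4\varepsilon^2)$. If both endpoints reach the same point, we are done.

Otherwise, every path between the endpoints crosses $w^\perp$. So some $z^*\in\mathcal Z\cap w^\perp$ has $|z^*|\ge P$. Let $\Pi$ be the projection onto $w^\perp$, and let $Q=\max_{\mathcal Z}|\Pi z|\ge P$. By [3], find $u\in\mathcal Z$ with $|\Pi u|\ge Q/2$.

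Let $B$ be the linear contraction that fixes $w^\perp$ and shrinks $w$ to length $\lambda=\min(|w|,|\Pi u|/\varepsilon)$. Then $\lambda\ge P/(2\varepsilon)$ and $\lambda\ge Q/2$. The radius of $B\mathcal Z$ is $D'\le Q+2\lambda\le4\lambda$. Let $P'$ be the analogue of $P$ for $B\mathcal Z$ with endpoints $\pm Bw$. We bound it in two ways.

- The two segments through $z^*$ give $P'^2\ge P^2/(1+4\varepsilon^2)$.
- The line through $\pm Bw$ and $Bu$ is at distance $\lambda|\Pi u|/|Bu\mp Bw|\ge|\Pi u|/5$ from the origin. So $P'\ge\varepsilon\lambda/5\ge\varepsilon D'/20$.

The first case therefore applies to the matrix $AB$. Since $B$ is a contraction, the resulting path of conformations is at least as good for $A$. It joins $w$ to $-w$. ∎

#### Proof of Theorem 3 (optimality)

We use the following result. It is the reduction in [4, Section 3], over the reals, applied to the identity map $\ell_2^R\to\ell_4^R$.

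*For every $\nu>0$ there is $R$ such that the following problem is NP-hard. The input is a finite set $\mathcal V$ and a subspace $\mathcal H\subseteq(\mathbb R^R)^{\mathcal V}$, normed by $\|b\|^2=\mathbb E_v|b_v|^2$. In the YES case, some $b\in\mathcal H$ has every $b_v$ equal to a standard basis vector $e_{j(v)}$. In the NO case, every unit vector $b\in\mathcal H$ has $\mathbb E_v\|b_v\|_4\le\nu$.*

Fix a rational $\delta\in[0,1/20]$. Take $v$ uniform in $\mathcal V$, and take $\omega\in\{\pm1\}^R$ with independent coordinates of mean $\delta$. Represent this distribution as the uniform distribution on $n$ sites, by repeating the pairs $(v,\omega)$, with $n\ge1/\nu$. Put
$$u_b(v,\omega)=\sum_jb_v(j)\frac{\omega_j-\delta}{\sqrt{1-\delta^2}},\qquad \mathcal E_0(x)=\frac12\max_{b\in\mathcal H,\ \|b\|\le1}\big(\mathbb E[x\,u_b]\big)^2 .$$
This is an explicit positive semidefinite quadratic form, and it is at most $1/2$ on the cube.

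Add one coordinate $x_*$ and let $\mathcal E=\mathcal E_0+x_*^2/2$. The endpoints are $(\delta\mathbf 1,1)$ and $(\delta\mathbf 1,-1)$. Take $I=[-1,1]$ if $\delta=0$, and $I=[\delta-2/n,1]$ otherwise. First let $T=0$.

*YES case.* The vector $x(v,\omega)=\omega_{j(v)}$ has mean $\delta$ and $2\mathcal E_0(x)\ge1-\delta^2$. The polygonal path through $(x,1)$ and $(x,-1)$ shows that $2\,\mathsf{Pass}\ge1-\delta^2$.

*NO case.* Every path contains a point $(y,0)$. Let $b\in\mathcal H$ be a unit vector and put $\beta_v=|b_v|$. The Wasserstein form of the Berry–Esseen theorem puts $u_b(v,\cdot)$ within distance $O(\|b_v\|_3^3/|b_v|^2)=O(\|b_v\|_4)$ of $\beta_vg$. Hence
$$\mathbb E[y\,u_b]\le\mathbb E|u_b+\delta|-\delta\bar y\le\mathbb E|\beta_vg+\delta|-\delta\bar y+O(\nu).$$
For every $\beta\ge0$,
$$\mathbb E|\beta g+\delta|-\kappa\beta\le\min\Big(\delta,\frac{\kappa\delta^2}{2\beta}\Big)\le\frac\kappa2\big(\delta^2+\delta^4+(\beta-1)^2\big).$$
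The second inequality uses $\delta\le\kappa/8$ when $\beta<1/2$, and $1/\beta\le1+2|\beta-1|$ otherwise. Since $\mathbb E\beta_v^2=1$, we have $\mathbb E\beta_v+\frac12\mathbb E(\beta_v-1)^2=1$. Therefore
$$\sqrt{\pi\,\mathcal E(y,0)}\le1+\frac{\delta^2+\delta^4}2-\frac{\delta\bar y}{\kappa}+O(\nu). \tag{7}$$

For $\delta=0$, this gives $\mathsf{Pass}\le1/\pi+O(\nu)$, against $\mathsf{Pass}\ge1/2$ in the YES case. That proves the claims about $2/\pi$ and $\pi/2$.

Now suppose that $\kappa$ is replaced by $\kappa'\in(\kappa,1]$ in $I^+$. Then $\bar y\ge\kappa'\delta-O(\nu)$. For small $\delta>0$ and much smaller $\nu$, the right side of (7) is below $\sqrt{1-\delta^2}$ by a positive constant. So evaluating the output path would decide the NP-hard problem. The same argument covers $\kappa'>1$, where $\bar y\ge\delta-O(\nu)$.

For fixed $T>0$, multiply $\mathcal E$ by a large constant. The entropy term is then smaller than these gaps. ∎

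#### Proof of Theorem 4 (few funnels)

Take $N$ conformations $x^k\in X_I$ with $F\ge t$. The states $p_k=p_k'=(z(x^k),0)$ are good, by (5). Lemma 9 gives $p_k\sim p_l$ for some $k\ne l$. All covariances vanish, so $G=\Psi$ on $\Omega$. Subdivide the linking path and apply Lemma 6. It joins $x^k$ to $x^l$ in $X_{I^+}$ with $F^+\ge t-O(\varepsilon)$. So fewer than $N$ components are met. ∎

#### Proof of Corollary 5 (single-spin moves)

On an edge of the cube in direction $i$, the energy is at least its smaller endpoint value minus $\mathcal E(e_i)$. Hence $\mathsf{Pass}\ge\mathsf{OPT}-\max_i\mathcal E(e_i)$.

Let $y(r)$ be the path from Theorem 2, and put $z_r=z(y(r))$. By Cauchy–Schwarz, any $x$ with $\langle z(x),z_r\rangle\ge|z_r|^2$ has $\mathcal E(x)\ge\mathcal E(y(r))$. This holds on the face of the cube that maximizes $\langle z(x),z_r\rangle$.

That face is determined by the signs of $Az_r$, so it changes $O(n)$ times on each segment. At each change point it contains the faces just before and just after. We can therefore follow these faces by single flips. To reach the first face from $x^0$, flip the spins that disagree with $Az_0$. Each such flip increases $\langle z(x),z_0\rangle$. The other endpoint is treated in the same way. ∎

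#### Proof of Lemma 6 (recovering conformations)

Put $\Gamma(y,z)=\kappa^{-1}\langle z(y),z\rangle+TS(y)-\frac12|z|^2$. This is concave in $y$, and $\max_z\Gamma(y,z)=F^+(y)$. By (5) and the minimax theorem,
$$\max_{y\in X_{\kappa I}}\Gamma(y,z)=\inf_{h\in\mathbb R}\Psi(z,h).$$
For $|z|\le5$, the infimum is attained in $H$. Indeed, $|u|\le\phi(u)\le|u|+\log2$ gives
$$\Psi(z,h)-\Psi(z,0)\ge(\kappa^{-1}-1)|h|-10/\kappa-\log2>0\qquad\text{for }|h|\ge60 .$$

Let $y_j\in X_{\kappa I}$ be a maximizer for $z_j$. Output the polygonal path through $x^0,y_0,\dots,y_L,x^1$, which lies in $X_{I^+}$. Both $y_j$ and $y_{j+1}$ have $\Gamma(\cdot,z_j)\ge t-O(\varepsilon)$, and so does the segment between them, by concavity. The same argument covers the first and last segments, because $\Gamma(x,z(x))\ge F(x)$. ∎

#### Proof of Lemma 7 (finding flat states)

For $c\in\mathbb R^m$, the matrix $Q_c(p)=W+(f-c)(f-c)^\top$ is an affine function of $(f,ff^\top+W)$. Start with $c=0$. Minimize $\|Q_c(p)\|_F$ over $\mathcal C$, and let $Q$ be the minimizing matrix.

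If $\|Q\|_F\le\eta$, return the minimizing state. It is flat because $W\preceq Q$. Otherwise, recurse on $c\pm\frac\eta5v$ for each vector $v$ of an orthonormal eigenbasis of $Q$ with eigenvalue at least $\eta^2/2$. Abandon a branch when $|c|>2$ or when its depth exceeds $25/\eta^2$. Since $\operatorname{tr}Q\le9$, the branching is at most $36/\eta^2$.

Suppose that $(z,0)\in\mathcal C$ and $|z-c|\le1$, as holds initially. If no state is returned at $c$, first-order optimality gives
$$(z-c)^\top Q(z-c)\ge\|Q\|_F^2>\eta^2 .$$
Eigenvalues below $\eta^2/2$ contribute at most $\eta^2/2$ to the left side. So one of the selected $v$ has $\langle z-c,v\rangle^2\ge\eta^2/18$. One of its two recursive calls decreases $|z-c|^2$ by at least $\eta^2/25$. This can happen at most $25/\eta^2$ times, so that branch returns a state. ∎

#### Proof of Lemma 9 (linking)

Let $\gamma=c_0\varepsilon^{10}$, with $c_0$ a small absolute constant, and let $N=\lceil\varepsilon^{-2}e^{14/\gamma}\rceil$. For nonempty $J\subseteq[N]$, write $\mathbb E_J$ for the average over $k\in J$, and put
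$$c_J=\mathbb E_Jf_k,\qquad \Sigma_J=\mathbb E_J(f_k-c_J)(f_k-c_J)^\top,\qquad \overline W_J=\mathbb E_JW_k .$$
Primes denote the same quantities for the states $p_k'$. Steps 1 and 2 apply to both families.

**Step 1: a regular subfamily.** Let $\Theta(J)\in[0,14]$ be the sum of
$$\operatorname{tr}\Sigma_J+\|\sigma(\Sigma_J)\|+\|\sigma(\overline W_J)\|$$
and its primed version. Fix $J$ minimizing $\Theta(J)-\gamma\log|J|$. Comparison with $[N]$ gives $|J|\ge Ne^{-14/\gamma}\ge\varepsilon^{-2}$.

Split $J$ into nonempty parts $J_1,J_2$, with proportions $q_1,q_2$. Minimality gives $\Theta(J_j)\ge\Theta(J)+\gamma\log q_j$, and hence
$$\Theta(J)-q_1\Theta(J_1)-q_2\Theta(J_2)\le\gamma . \tag{8}$$
We also have
$$\overline W_J=\sum_jq_j\overline W_{J_j},\qquad \Sigma_J=\sum_jq_j\big[\Sigma_{J_j}+(c_{J_j}-c_J)(c_{J_j}-c_J)^\top\big].$$
So for $M=\Sigma$ or $M=\overline W$, and for each coordinate $i$,
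$$\sum_jq_j\big(\sigma_i(M_{J_j})-\sigma_i(M_J)\big)^2\le2\sigma_i(M_J)\Big(\sigma_i(M_J)-\sum_jq_j\sigma_i(M_{J_j})\Big).$$
Thus each of the six terms of $\Theta$ contributes between $0$ and $\gamma$ to (8). The trace term and Cauchy–Schwarz now give, for every nonempty $J_1\subseteq J$,
$$|c_{J_1}-c_J|\le\sqrt{\gamma/q_1},\qquad \|\sigma(M_{J_1})-\sigma(M_J)\|\le\sqrt{6\gamma/q_1}. \tag{9}$$

For a unit vector $v$, put $u_k=\langle f_k-c_J,v\rangle\in[-2,2]$. Applying (9) to $J_1=\{k\in J:u_k>0\}$ gives $\mathbb E_J|u_k|\le2\sqrt\gamma$. Hence
$$\|\Sigma_J\|_{\rm op}\le4\sqrt\gamma . \tag{10}$$

**Step 2: arcs to the center.** With $\theta=s^2(1+s)/2$, define
$$p_k^J(s)=\Big(sf_k+(1-s)c_J,\ \ \theta W_k+(1-\theta)\overline W_J+(1-s^2)\Sigma_J\Big).$$
This arc runs from the center $(c_J,\overline W_J+\Sigma_J)$ at $s=0$ to $p_k$ at $s=1$.

For any nonempty $J_1$ and any $h\in H$, we claim that
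$$\mathbb E_{J_1}G\big(p_k^{J_1}(s),h\big)\ge\mathbb E_{J_1}V(p_k,h)\ge t. \tag{11}$$
For the terms involving $\phi$, apply Lemma 8 to each row $i$, with $k$ uniform in $J_1$, $\xi=\langle a_i,f_k\rangle+h$ and $\tau=\sigma_i(W_k)$. The quadratic terms on the two sides both average to $-\frac12(|c_{J_1}|^2+\operatorname{tr}\Sigma_{J_1}+\operatorname{tr}\overline W_{J_1})$. This proves (11).

Fix $(s,h)$, and let $J_1$ be the set of $k\in J$ with $G(p_k^J(s),h)<t-\varepsilon$. By (2), (3) and (9), replacing $p_k^J$ by $p_k^{J_1}$ changes $G$ by $O(\sqrt{\gamma/q_1})$. So (11) forces $q_1=O(\gamma/\varepsilon^2)$.

Take a union bound over a grid with spacing $\varepsilon^2$ in $s$ and $\varepsilon$ in $h$. It has $O(\varepsilon^{-3})$ points, so it excludes a fraction $O(\gamma\varepsilon^{-5})$ of $J$. By (2) and (3), $G(p_k^J(s),h)$ is $\frac12$-Hölder in $s$ and Lipschitz in $h$, with absolute constants. We can therefore fix two indices $k\ne l$ in $J$ whose arcs, primed and unprimed, have $G\ge t-O(\varepsilon)$ for all $s\in[0,1]$ and $h\in H$.

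**Step 3: an arc between the centers.** Drop the subscript $J$. The hypothesis on the $d_k$ gives
$$|c-c'|^2\le4/|J|+5\varepsilon^2\le9\varepsilon^2 .$$
Both centers are mixtures of good states. So their mixture with weights $1-r$ and $r$ is good, and it has $G\ge V\ge t$. Its mean is $(1-r)c+rc'$, and its covariance is
$$(1-r)(\overline W+\Sigma)+r(\overline W'+\Sigma')+r(1-r)(c-c')(c-c')^\top .$$
Delete the last term. By (2) and (3), this leaves an arc between the centers on which $G\ge t-O(\varepsilon)$.

**Step 4: moving the arcs into $\Omega$.** Four arcs now connect $p_k$, $p_l$ and $p_k'$. Each has the form
$$\Big(f,\ \sum_pw_pW_p+\alpha\Sigma+\alpha'\Sigma'\Big),\qquad |f|\le1,\quad\alpha,\alpha'\ge0,\quad\alpha+\alpha'\le1,$$
with $w$ a probability vector. The parameters $(f,w,\alpha,\alpha')$ agree at the junctions, and $\alpha=\alpha'=0$ at the three states.

Sample independent $\zeta\sim\mathcal N(0,\Sigma)$ and $\zeta'\sim\mathcal N(0,\Sigma')$. Both lie in the span of the means. Replace each point of each arc by
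$$\big(f+\sqrt\alpha\,\zeta+\sqrt{\alpha'}\,\zeta',\ w\big).$$
By (4) and (10), the new value of $G$ has the old value as its mean, and variance $O(\sqrt\gamma)$. Also $\mathbb E|\zeta|^2\le1$ and $\operatorname{Var}|\zeta|^2=2\operatorname{tr}\Sigma^2=O(\sqrt\gamma)$, and likewise for $\zeta'$.

Use the grid from Step 2 on each arc. With probability $1-O(\sqrt\gamma\,\varepsilon^{-5})>0$, the value changes by at most $\varepsilon$ at every grid point, and $|\zeta|,|\zeta'|\le\sqrt2$. For such a sample the new arcs lie in $\Omega$. By the same Hölder bound, $G\ge t-O(\varepsilon)$ along them for all $h\in H$. ∎

#### Proof of Lemma 8 (core inequality)

The proof has three steps. Put $R(a,b)=\kappa^{-1}\mathbb E_g|a+bg|$.

**Step 1.** *If $|u|\le1$, $v\ge0$ and $u^2+v^2\le1+u^4/8$, then $R(a,b)\ge ua+vb$ for all $a\in\mathbb R$ and $b\ge0$.*

Choose $\omega$ with $u=\int_0^\omega e^{-r^2/2}\,dr$, which is possible because $1/\kappa>1$. The variable $Y=\operatorname{sign}(g+\omega)$ has $\mathbb EY=\kappa u$ and $\mathbb E[Yg]=\kappa e^{-\omega^2/2}$. So $R(a,b)\ge ua+e^{-\omega^2/2}b$.

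As a function of $u$, the quantity $e^{-\omega^2}+u^2$ has value $1$ and derivative $0$ at the origin. Its second derivative is $2\omega^2\ge2u^2$. It is therefore at least $1+u^4/6$, which gives $e^{-\omega^2/2}\ge v$.

**Step 2.** *Let $x\in[-1,1]$ be random with mean $\mu$. Put $M=sx+(1-s)\mu$ and $U=1-M^2-\theta(1-x^2)$. Then $U\ge0$ and*
$$\mathbb E\sqrt{U+M^4/8}\ \ge\ \sqrt{\mathbb EU}. \tag{12}$$

Let $q=\mathbb EM^2$ and
$$U_1=1-M^2-s^2(1-x^2)=1-s^2-(1-s)^2\mu^2-2s(1-s)\mu x .$$
By convexity of the square, $U_1\ge1-(s+(1-s)|\mu|)^2\ge(1-s)(1-\mu^2)$. We claim that
$$\operatorname{Var}\sqrt{U_1}\le\frac{q^2}{4(1+s)}. \tag{13}$$

If $s=1$ or $|\mu|=1$, then $U_1$ is constant. Otherwise, put $r=s^2\operatorname{Var}x/(1-\mu^2)\le s^2$. The Lipschitz constant of the square root on the range of $U_1$ gives
$$\operatorname{Var}\sqrt{U_1}\le\frac{\operatorname{Var}U_1}{4(1-s)(1-\mu^2)}=(1-s)\mu^2r .$$
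On the other hand, $q=r+(1-r)\mu^2$, so $q^2\ge4r(1-r)\mu^2\ge4(1-s^2)\mu^2r$. This proves (13).

By the choice of $\theta$, we have $U=\frac{1+s}2U_1+\frac{1-s}2(1-M^2)\ge0$. Consequently
$$U+\frac{M^4}8=\frac{1+s}2\,U_1+\frac{1-s}2\Big(1-\frac{M^2}2\Big)^2+\frac s8M^4 .$$
Jensen's inequality for the Euclidean norm on $\mathbb R^3$, together with (13), gives
$$\Big(\mathbb E\sqrt{U+M^4/8}\Big)^2\ge\frac{1+s}2\Big(\mathbb EU_1-\frac{q^2}{4(1+s)}\Big)+\frac{1-s}2\Big(1-\frac q2\Big)^2+\frac s8q^2 .$$
The terms in $q^2$ cancel, and what remains is $\mathbb EU$. This proves (12).

**Step 3.** By Jensen's inequality in $g$, it suffices to show that
$$\mathbb E\,\phi(R(a,b))\ge\mathbb E\,\phi\Big(\sqrt{\xi^2+\tau^2}\Big).$$
Consider the Huber functions $\phi_\lambda(u)=\max_{|\rho|\le1}(\rho u-\lambda\rho^2/2)$, for $\lambda\ge0$. At $T=0$ we have $\phi=\phi_0$. For $T>0$, comparing second derivatives gives
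$$\phi(u)=\phi(0)+\int_0^\infty\phi_\lambda(u)\,\big(-\lambda\phi'''(\lambda)\big)\,d\lambda,$$
and the weight is nonnegative. So we may assume that $\phi=\phi_\lambda$.

Choose $(x,y)$ as a function of $(\xi,\tau)$, with $x^2+y^2\le1$, such that
$$\phi_\lambda\Big(\sqrt{\xi^2+\tau^2}\Big)=x\xi+y\tau-\tfrac\lambda2(x^2+y^2).$$
Define $M$ and $U$ from $x$ as in Step 2, and put
$$B=(1-\theta)\mathbb Ey^2+(1-s^2)\operatorname{Var}x,\qquad C=(1-\theta)\mathbb E\tau^2+(1-s^2)\operatorname{Var}\xi .$$
Since $\mathbb EU=(1-\theta)\mathbb E(1-x^2)+(1-s^2)\operatorname{Var}x\ge B$, we can write $B=\beta\,\mathbb EU$ with $\beta\in[0,1]$. Set
$$\rho=\sqrt{M^2+\theta y^2+\beta U},\qquad D=\sqrt{\beta\,(U+M^4/8)} .$$
Then $|M|\le\rho\le1$ and $\mathbb E\rho^2=\mathbb E(x^2+y^2)$. By (12), $\mathbb ED\ge\sqrt B$.

When $\rho>0$, Step 1 applies with $u=M/\rho$ and $v=\sqrt{\theta y^2+D^2}/\rho$, because $u^2+v^2=1+\beta\rho^2u^4/8$. Since $b^2=\theta\tau^2+C$, Cauchy–Schwarz gives
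$$\rho\,R(a,b)\ge Ma+\sqrt{\theta y^2+D^2}\,\sqrt{\theta\tau^2+C}\ge Ma+\theta y\tau+D\sqrt C .$$
When $\rho=0$, all these terms vanish.

Now take expectations. We have $\mathbb E[Ma]=\mu\,\mathbb E\xi+s^2\operatorname{Cov}(x,\xi)$. By Cauchy–Schwarz again,
$$\sqrt C\;\mathbb ED\ge\sqrt{BC}\ge(1-\theta)\mathbb E[y\tau]+(1-s^2)\operatorname{Cov}(x,\xi).$$
Hence $\mathbb E[\rho R(a,b)]\ge\mathbb E[x\xi+y\tau]$. Finally,
$$\mathbb E\,\phi_\lambda(R(a,b))\ge\mathbb E\big[\rho R(a,b)-\tfrac\lambda2\rho^2\big]\ge\mathbb E\big[x\xi+y\tau-\tfrac\lambda2(x^2+y^2)\big]=\mathbb E\,\phi_\lambda\Big(\sqrt{\xi^2+\tau^2}\Big).\qquad∎$$
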